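# A SHORT PROOF OF GRAPHICAL CONVERGENCE OF SUMS OF MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pennanen, Rockafellar and Théra proved that, in finite dimensions, graphical convergence of maximal monotone mappings is preserved under addition when the origin is interior to the difference of the domains of the two limits. We give a short proof of their theorem, including its assertions on domains and on bounded decompositions. All the conclusions follow from one inequality, obtained by completing a square. The only outside tools are Minty's theorem, the contraction principle and the Bolzano–Weierstrass theorem. Maximality of the sums is not needed in the proof and comes out as a by-product.

2020 *Mathematics Subject Classification*. Primary 47H05; Secondary 47H09, 49J53.

*Key words and phrases*. Maximal monotone mappings, graphical convergence, resolvents, coercivity.

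## 1. INTRODUCTION

Let $X$ be a real normed space of finite dimension. None of the properties considered below depends on the norm, so we identify both $X$ and its dual with the Euclidean space $\mathbb R^N$. For a set-valued mapping $A:X\rightrightarrows X$ we write $\operatorname{gph}A=\{(x,u)\mid u\in A(x)\}$ and $\operatorname{dom}A=\{x\mid A(x)\neq\emptyset\}$. The mapping is *monotone* if

$$\langle x-x',u-u'\rangle\ge 0\qquad\text{for all }(x,u),(x',u')\in\operatorname{gph}A,$$

and *maximal monotone* if, in addition, no monotone mapping has a strictly larger graph. The one result about such mappings that we take without proof is due to Minty [9]; see also [15, Theorem 12.12].

**Theorem 1.1** (Minty). *If $A:X\rightrightarrows X$ is maximal monotone, then every point of $X$ has the form $x+u$ with $(x,u)\in\operatorname{gph}A$.*

Mappings $A_n$ *converge graphically* to $A$, written $A_n\xrightarrow{g}A$, when

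- (i) each point of $\operatorname{gph}A$ is a limit of points $(x_n,u_n)\in\operatorname{gph}A_n$, defined for all large $n$;
- (ii) if points $(x_n,u_n)\in\operatorname{gph}A_n$ converge as $n$ runs through an infinite set of indices, their limit lies in $\operatorname{gph}A$.

We are concerned with the behavior of this convergence under addition. McLinden and Bergstrom [8] treated subdifferentials of convex functions in finite dimensions. Attouch, Riahi and Théra [2] treated general maximal monotone mappings under a uniform local boundedness assumption on one of the two sequences. The following theorem, the main result of [11] (Theorem 1.4 there), imposes a qualification condition on the limits alone.

**Theorem 1.2** (Pennanen, Rockafellar and Théra). *Let $S_n,S,T_n,T$ be maximal monotone mappings on the finite-dimensional space $X$. Suppose that $S_n\xrightarrow{g}S$, $T_n\xrightarrow{g}T$ and*

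$$0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T).$$

*Then:*

- (a) *$0\in\operatorname{int}(\operatorname{dom}S_n-\operatorname{dom}T_n)$ for all large $n$;*
- (b) *$S_n+T_n\xrightarrow{g}S+T$;*
- (c) *given $(x,x^*)\in\operatorname{gph}(S+T)$, one can choose $x_n\in X$, $u_n\in S_n(x_n)$ and $v_n\in T_n(x_n)$ for all large $n$ so that $x_n\to x$, $u_n+v_n\to x^*$, and both $\{u_n\}$ and $\{v_n\}$ are bounded.*

The proof in [11] passes to a dual equation by the principle of Attouch and Théra [3]. It then combines five results:

- a uniform local boundedness theorem developed for the purpose;
- Rockafellar's characterization of local boundedness [13];
- the Brézis–Haraux theorem on ranges of sums [5];
- Attouch's resolvent criterion for graphical convergence [1];
- the theorem on maximality of sums [14, 2].

Later work has aimed at greater generality. Pennanen, Revalski and Théra [10] extended the boundedness theorem to graph-distance convergence in reflexive spaces and applied it to sums in Hilbert spaces. Penot and Zălinescu [12] proved convergence of sums under a condition of Attouch–Brezis type by representing the mappings through convex functions.

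Our aim is a simpler proof of Theorem 1.2 itself. It uses none of the five results listed above, and no convex analysis. In their place is a single coercivity inequality, Lemma 2.1, which holds for all large $n$ with the same constants. This inequality shows at once that the dual equations are solvable, that they stay solvable under small perturbations, and that their solutions are bounded. The theorem follows from these three facts.

Several ingredients are borrowed. The mapping $F_n$ below is the dual mapping of [11], up to sign and a change of variable, and the idea of testing monotonicity at finitely many points of the graph also appears there. Inequality (2.2) is an explicit form of the star-monotonicity of resolvents, due to Brézis and Haraux [5]; see also [4, Example 3.9]. Deducing solvability from such a bound by a vanishing regularization is their method too (see [7] for a recent account), and the approximation of a nonexpansive mapping by contractions is classical [6]. The simplification comes from applying the bound directly to $S_n$ and $T_n$ and keeping track of its constant.

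Section 2 establishes the inequality and solves the dual equations. Theorem 1.2 is proved in Section 3. Section 4, which is not needed for that proof, derives the maximality of the sums.

## 2. UNIFORM COERCIVITY

Let $A$ be maximal monotone. For $(x,u),(x',u')\in\operatorname{gph}A$, monotonicity is equivalent to

$$|(x-u)-(x'-u')|\le|(x+u)-(x'+u')|,$$

as one sees by squaring. In particular $x+u$ determines $x-u$, and hence $x$. By Theorem 1.1, the formulas

$$J_A(x+u)=x,\qquad R_A(x+u)=x-u\qquad\big((x,u)\in\operatorname{gph}A\big)$$

therefore define single-valued mappings on all of $X$. The reflection $R_A$ is nonexpansive, and so is the resolvent $J_A=\frac12(I+R_A)$. Note that $x=J_A(q)$ means $q-x\in A(x)$.

From now on the hypotheses of Theorem 1.2 are in force. For $z,p\in X$ put

$$F_n(z,p)=J_{S_n}(z+p)-J_{T_n}(z-p)\ \in\ \operatorname{dom}S_n-\operatorname{dom}T_n .$$

**Lemma 2.1.** *There are $\epsilon,c>0$ and $\bar n$ such that*

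$$\langle F_n(z,p),p\rangle\ \ge\ 2\epsilon|p|-\tfrac12(c+|z|)^2\qquad\text{for all } n\ge\bar n\text{ and } z,p\in X. \tag{2.1}$$

*Proof.* Let $A$ be maximal monotone, let $(a,a^*)\in\operatorname{gph}A$, and put $x=J_A(z+p)$. Since $z+p-x\in A(x)$, we have $\langle x-a,\,z+p-x-a^*\rangle\ge0$. Rearranging and completing the square gives

$$\langle J_A(z+p)-a,\,p\rangle\ \ge\ |x-a|^2+\langle x-a,\,a+a^*-z\rangle\ \ge\ -\tfrac14|a+a^*-z|^2. \tag{2.2}$$

Let $e_1,\dots,e_N$ be the standard basis. Choose $\epsilon>0$ so small that the $2N$ points $\pm3\epsilon\sqrt N\,e_j$ lie in $\operatorname{dom}S-\operatorname{dom}T$, and call these points $d_i$. Write $d_i=a_i-b_i$ with $(a_i,a_i^*)\in\operatorname{gph}S$ and $(b_i,b_i^*)\in\operatorname{gph}T$, and take $c$ larger than all the numbers $|a_i+a_i^*|$ and $|b_i+b_i^*|$. By (i) there is an $\bar n$ such that, for every $n\ge\bar n$ and every $i$, some $(a,a^*)\in\operatorname{gph}S_n$ and $(b,b^*)\in\operatorname{gph}T_n$ satisfy

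$$|a-b-d_i|\le\epsilon,\qquad |a+a^*|\le c,\qquad |b+b^*|\le c.$$

Given $n\ge\bar n$ and $p$, select $i$ with $\langle d_i,p\rangle\ge3\epsilon|p|$ and take these two pairs. Then $\langle a-b,p\rangle\ge2\epsilon|p|$. Apply (2.2) to $S_n$, $(a,a^*)$ and $p$, apply it again to $T_n$, $(b,b^*)$ and $-p$, and add. The result is

$$\langle F_n(z,p),p\rangle-\langle a-b,p\rangle\ \ge\ -\tfrac12(c+|z|)^2,$$

and (2.1) follows. $\square$

**Lemma 2.2.** *Let $n\ge\bar n$, $z\in X$ and $|d|\le\epsilon$. The equation $F_n(z,p)=d$ has a solution $p$, and every solution satisfies*

$$|p|\le(c+|z|)^2/(2\epsilon). \tag{2.3}$$

*Proof.* By (2.1), the bound (2.3) holds for every $p$ with $\langle F_n(z,p)-d,p\rangle\le0$, and in particular for every solution. For existence, observe that

$$H(p)=p-F_n(z,p)+d=\tfrac12R_{T_n}(z-p)-\tfrac12R_{S_n}(z+p)+d$$

is nonexpansive. For each integer $k\ge1$, the contraction $\frac{k}{k+1}H$ has a fixed point $p_k$, which means that

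$$F_n(z,p_k)-d=-p_k/k.$$

Hence $\langle F_n(z,p_k)-d,p_k\rangle\le0$, so $p_k$ satisfies (2.3). The sequence $\{p_k\}$ thus has a cluster point $p$, and $F_n(z,p)=d$ by continuity. $\square$

## 3. CONVERGENCE OF THE SUMS

*Proof of Theorem 1.2.* The values of $F_n$ lie in $\operatorname{dom}S_n-\operatorname{dom}T_n$. By Lemma 2.2 this set contains the ball $\{d\mid |d|\le\epsilon\}$ for all $n\ge\bar n$, which proves (a).

Next we verify (ii) for the sums. Suppose that $u_n\in S_n(x_n)$, $v_n\in T_n(x_n)$ and $(x_n,u_n+v_n)\to(x,x^*)$ along an infinite set of indices. Put

$$z_n=x_n+\tfrac12(u_n+v_n),\qquad p_n=\tfrac12(u_n-v_n).$$

Then $z_n+p_n=x_n+u_n$ and $z_n-p_n=x_n+v_n$, so $F_n(z_n,p_n)=x_n-x_n=0$. As $\{z_n\}$ is bounded, (2.3) shows that $\{p_n\}$ is bounded. Hence so are $\{u_n\}$ and $\{v_n\}$, and along a subsequence they converge to some $u$ and $v$. Property (ii) for $S_n$ and $T_n$ gives $x^*=u+v\in S(x)+T(x)$.

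It remains to prove (c), which contains (i) for the sums. Let $(x,x^*)\in\operatorname{gph}(S+T)$ and put $z=x+\frac12x^*$. For $n\ge\bar n$, Lemma 2.2 provides a bounded sequence $\{p_n\}$ with $F_n(z,p_n)=0$. Define

$$x_n=J_{S_n}(z+p_n)=J_{T_n}(z-p_n),\qquad u_n=z+p_n-x_n,\qquad v_n=z-p_n-x_n.$$

Then

$$u_n\in S_n(x_n),\qquad v_n\in T_n(x_n),\qquad u_n+v_n=x^*-2(x_n-x). \tag{3.1}$$

By (i) there is a convergent sequence of points $(a_n,a_n^*)\in\operatorname{gph}S_n$. Since $J_{S_n}$ is nonexpansive, $|x_n-a_n|\le|z+p_n-a_n-a_n^*|$. Thus $\{x_n\}$ is bounded, and with it $\{u_n\}$ and $\{v_n\}$.

If $x'$ is a cluster point of $\{x_n\}$, then (3.1) and the property (ii) just proved give $x^*-2(x'-x)\in(S+T)(x')$. Comparing with $x^*\in(S+T)(x)$, the monotonicity of $S+T$ yields $-2|x'-x|^2\ge0$, so $x'=x$. Therefore $x_n\to x$, and $u_n+v_n\to x^*$ by (3.1). $\square$

## 4. CONNECTIONS WITH MAXIMALITY OF SUMS

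The argument in [11] needs to know that $S_n+T_n$ is maximal monotone. Here this known fact, a finite-dimensional form of the sum theorem [14, 2], is a consequence of Lemma 2.2.

**Corollary 4.1.** *Under the hypotheses of Theorem 1.2, the mapping $S+T$ is maximal monotone, and so is $S_n+T_n$ for every $n\ge\bar n$.*

*Proof.* Fix $n\ge\bar n$, and suppose that adjoining $(x,x^*)$ to the graph of $S_n+T_n$ preserves monotonicity. The construction leading to (3.1) works for any pair $(x,x^*)$, and it gives a point $x_n$ with $x^*-2(x_n-x)\in(S_n+T_n)(x_n)$. Then $-2|x_n-x|^2\ge0$, so $x_n=x$ and $x^*\in(S_n+T_n)(x)$. This proves the maximality of $S_n+T_n$.

Maximal monotone mappings have closed graphs, so the constant sequences $S_n=S$ and $T_n=T$ also satisfy the hypotheses. This gives the assertion for $S+T$. $\square$

Finite dimensionality was used in choosing the finitely many points $d_i$ and in extracting convergent subsequences. It cannot simply be dropped: an example with Galerkin subspaces in [11, Section 1] shows that Theorem 1.2 fails in infinite dimensions.
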